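# Short Convergence Proofs for Newton-like Methods on Under-Determined Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F:\mathbb R^m\to\mathbb R^n$ be continuously differentiable, with $m>n$. The normal flow method seeks a root of $F$ by taking Newton steps of minimum norm. Simonis developed inexact, backtracking and trust-region versions of this method, together with their convergence theory.

His trust-region theorem says that every limit point of the iterates is a stationary point of $\|F\|$. If the Jacobian has full rank at a limit point, then that point is a root, the whole sequence converges to it, and normal flow steps are eventually taken. We give a short proof that treats non-stationary and full-rank limit points together. At either kind of point, the residual norm plus a multiple of the *truncated* distance to the point is monotone along the iterates.

The same observation proves his other two global theorems. We also reprove his local theorems, which assume a Hölder continuous Jacobian of full rank with bounded pseudo-inverse, using nested balls. No hypotheses are added, and only calculus and linear algebra are used.

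# Chapter 1. Introduction

We study iterative methods for $F(x)=0$, where $F:\mathbb R^m\to\mathbb R^n$ is continuously differentiable and $m>n$. Such systems arise when a parameter of a discretized equation, or the period of an orbit, is treated as an unknown.

The main result of Simonis's dissertation [10] is a convergence theory for these methods. It ends with the trust-region theorem [10, Theorem 11], whose proof is the longest and uses four preparatory lemmas. That theorem is our principal target. Since each method has its own convergence theorem, we prove all of them, each at full strength.

| Method | Result in [10] | Result here |
|---|---|---|
| Inexact Newton, local convergence | Theorem 5 | Theorem 1 |
| Inexact Newton, rates | Theorems 6 and 7 | Theorem 2 |
| Globalized inexact Newton | Theorem 8 | Theorem 3 |
| Backtracking | Theorem 10 | Theorem 4 |
| Trust region | Theorem 11 | Theorem 5 |

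Chapter 2 fixes notation and describes the earlier proofs. Chapter 3 states the algorithms and proves the theorems. Chapter 4 records which parts of the earlier arguments have become unnecessary. The proof of Theorem 5 needs only Section 2.1, Lemma 1 and Section 3.4.

# Chapter 2. Overview

## 2.1 Preliminaries

The following conventions hold throughout.

- Vector norms are Euclidean, and matrix norms are the induced ones.
- For iterates $x_k$, we write $s_k=x_{k+1}-x_k$ and $f_k=\|F(x_k)\|$.
- The *actual* and *predicted reductions* of a step $s$ at $x$ are
$$\operatorname{ared}(x,s)=\|F(x)\|-\|F(x+s)\|,\qquad \operatorname{pred}(x,s)=\|F(x)\|-\|F(x)+F'(x)s\|.$$
- A point $x$ is a *stationary point* of $\|F\|$ if $\operatorname{pred}(x,s)\le0$ for every $s$.
- If $J=F'(x)$ has full rank $n$, its pseudo-inverse is $J^+=J^T(JJ^T)^{-1}$. The *Moore–Penrose step* is $-J^+F(x)$, and it solves $F(x)+Js=0$.

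We use three standard facts.

**Scaling.** By convexity of the norm,
$$\operatorname{pred}(x,\lambda s)\ge\lambda\operatorname{pred}(x,s)\qquad(0\le\lambda\le1).\tag{2.1}$$

**Step length.** Let $J=F'(x)$ have full rank, with $\|J^+\|\le\mu$, and let $s\perp\operatorname{Null}(J)$. Then $s=J^Tw$ for some $w$, so $s=J^+Js$. Hence
$$\|F(x)+Js\|\le\eta\|F(x)\|\quad\Longrightarrow\quad\|s\|\le\mu(1+\eta)\|F(x)\|.\tag{2.2}$$
If $F'(x_*)$ has full rank, then by continuity $F'(x)$ has full rank for all $x$ near $x_*$, and one $\mu$ serves for all such $x$.

**Linearization.** We have
$$F(x+s)-F(x)-F'(x)s=\int_0^1[F'(x+\sigma s)-F'(x)]\,s\,d\sigma.\tag{2.3}$$
Since $F'$ is continuous, for each $x_*$ and $\omega>0$ there is therefore an $r\in(0,1]$ such that
$$\operatorname{ared}(x,s)\ge\operatorname{pred}(x,s)-\omega\|s\|\qquad\text{if }\|x-x_*\|\le r\text{ and }\|s\|\le r.\tag{2.4}$$

**Definition 1.** Let $e_k=\|x_k-x_*\|\to0$, and suppose that $e_{k+1}\le c_ke_k$ for all large $k$. The convergence is *q-linear* if $\limsup c_k<1$, *q-superlinear* if $c_k\to0$, and of *q-order at least $1+p$* if $c_k=O(e_k^p)$.

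## 2.2 Newton-like Methods

For square systems, inexact Newton methods are due to Dembo, Eisenstat and Steihaug [5]. Eisenstat and Walker [6] gave the global theory, including backtracking and trust regions, which [10] extends to $m>n$. We retain two ideas from [6, 10]. One is to bound the length of a step by its predicted reduction. The other is to show that the trust-region radii then stay away from zero.

Earlier proofs pass from a limit point to a limit in two ways. In [6, 10], one supposes that the iterates cross an annulus infinitely often, indexes the crossings, and sums the residual reductions along each. In work based on the Łojasiewicz inequality, such as [1, 7], one bounds the length of the path and shows that a sufficiently late iterate cannot escape a small ball. The classical proof of stationarity for trust-region methods [4] also has two stages: a subsequence result, followed by a crossing argument.

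Lemma 1 below replaces these arguments with a monotone sequence. Its hypothesis is a local, truncated form of Caristi's inequality [2]. Its last step is the quasi-Fejér principle (see [3]): a distance that increases only by summable amounts must converge. What we add is the truncation of the distance, which lets a hypothesis valid only near the limit point control every iteration. We have not seen truncation used in this theory, although so elementary a device may have appeared elsewhere.

## 2.3 The Normal Flow Method

The normal flow method takes the Moore–Penrose step at every iteration. Walker and Watson [11] proved its local convergence under the following assumption, which Simonis also uses.

**Hypothesis 1.** The Jacobian has rank $n$ on an open convex set $\Omega$. There are constants $\gamma\ge0$, $p\in(0,1]$ and $\mu$ such that
$$\|F'(y)-F'(x)\|\le\gamma\|y-x\|^p,\qquad\|F'(x)^+\|\le\mu\qquad(x,y\in\Omega).$$

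**Definition 2.** For $\rho>0$, the set $\Omega_\rho$ consists of the points $x$ for which the open ball of radius $\rho$ about $x$ lies in $\Omega$.

The local proof in [10] keeps the iterates in $\Omega$, and shows that they form a Cauchy sequence, by summing step lengths. Polyak and Tremba [9] argue similarly for damped exact steps. We use the one-step estimates of [10], but replace the summations with nested balls. This is a classical device from the Kantorovich majorant technique; see [8].

# Chapter 3. Methods and Theories

All four algorithms in this chapter are those of [10].

## 3.1 The Inexact Newton Method

An inexact Newton step at $x_k$, with forcing term $\eta\in[0,1)$, is a vector $s$ such that
$$\|F(x_k)+F'(x_k)s\|\le\eta f_k,\qquad s\perp\operatorname{Null}(F'(x_k)).\tag{3.1}$$

> **Algorithm INMU.** Start from $x_0$. For $k=0,1,\dots$:
>
> 1. Choose a pair $(s_k,\eta_k)$ satisfying (3.1).
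> 2. Put $x_{k+1}=x_k+s_k$.

Given Hypothesis 1 and $\eta_{\max}\in[0,1)$, define
$$\kappa=\mu(1+\eta_{\max}),\qquad K=\frac{\gamma\kappa^{1+p}}{1+p},\qquad\tau=\frac{1+\eta_{\max}}2,\qquad C=\frac\kappa{1-\tau}.$$

**Theorem 1.** *Assume Hypothesis 1, let $\rho>0$, and let $\eta_k\le\eta_{\max}<1$ for all $k$. There is an $\epsilon>0$, depending only on $\gamma,p,\mu,\rho,\eta_{\max}$, with the following property. If $x_0\in\Omega_\rho$ and $f_0\le\epsilon$, then the iterates of INMU are well defined and converge to a root $x_*\in\Omega$ of $F$. Moreover,*
$$f_{k+1}\le(\eta_k+Kf_k^p)f_k,\qquad\|x_k-x_*\|\le Cf_k.\tag{3.2}$$

*Proof.* Choose $\epsilon>0$ with $\eta_{\max}+K\epsilon^p\le\tau$ and $C\epsilon<\rho$. Let $B_k$ be the closed ball of radius $Cf_k$ about $x_k$.

Suppose that $B_k\subset\Omega$ and $f_k\le\epsilon$, as is true for $k=0$. A step satisfying (3.1) exists, for instance the Moore–Penrose step. By (2.2), any such step has $\|s_k\|\le\kappa f_k$, so it stays in $B_k$. Then (2.3) and the Hölder condition give
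$$f_{k+1}\le\eta_kf_k+\frac{\gamma}{1+p}\|s_k\|^{1+p}\le(\eta_k+Kf_k^p)f_k\le\tau f_k.$$
Thus $\|s_k\|+Cf_{k+1}\le(\kappa+C\tau)f_k=Cf_k$, which says that $B_{k+1}\subset B_k$.

By induction, the balls are nested and $f_k\le\tau^k\epsilon$. Their common point $x_*\in\Omega$ satisfies $\|x_k-x_*\|\le Cf_k\to0$, and $F(x_*)=0$ by continuity. ∎

**Theorem 2.** *Assume Hypothesis 1 and $\eta_k\le\eta_{\max}<1$ for all $k$. Suppose that the iterates of INMU converge to a root $x_*\in\Omega$, and put $M=\|F'(x_*)\|$. Then the convergence is*

1. *q-linear if $\eta_{\max}<1/(1+2M\kappa)$;*
2. *q-superlinear if $\eta_k\to0$;*
3. *of q-order at least $1+p$ if $\eta_k=O(f_k^p)$.*

*Proof.* Since $\Omega$ is open, Theorem 1 applies to a tail of the sequence, for a suitable $\rho$. Put $e_k=\|x_k-x_*\|$. Differentiability at $x_*$ gives $f_k\le(M+o(1))e_k$. So, by (3.2),
$$e_{k+1}\le Cf_{k+1}\le C(M+o(1))(\eta_k+Kf_k^p)\,e_k.$$
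The factor multiplying $e_k$ has upper limit at most $CM\eta_{\max}<1$ in the first case. It tends to zero in the second case, and it is $O(e_k^p)$ in the third. ∎

The smallness assumption of [10, Theorem 6] implies the condition in part 1. In parts 2 and 3, the estimate extends to every $k$ on enlarging finitely many factors, because $e_k=0$ forces $s_k=0$.

## 3.2 The Globalized Inexact Newton Method

The globalized method also requires a sufficient decrease in the residual:
$$\operatorname{ared}(x_k,s)\ge t(1-\eta)f_k.\tag{3.3}$$

> **Algorithm GINMU.** Start from $x_0$, and fix $t\in(0,1)$. For $k=0,1,\dots$:
>
> 1. Choose a pair $(s_k,\eta_k)$ satisfying (3.1) and (3.3).
> 2. Put $x_{k+1}=x_k+s_k$.

All three global theorems rest on the next lemma, which concerns an arbitrary sequence.

**Lemma 1.** *Let $\{f_k\}$ be nonincreasing, and let $x_*$ be a limit point of $\{x_k\}$. Suppose that, for some $c>0$,*
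$$f_k-f_{k+1}\ge c\min\{1,\|s_k\|\}\tag{3.4}$$
*whenever $k$ is large enough and $x_k$ is close enough to $x_*$. Then $x_k\to x_*$.*

*Proof.* After discarding finitely many terms, choose $r\in(0,1]$ so that (3.4) holds whenever $\|x_k-x_*\|<r$. Put
$$d_k=\min\{r,\|x_k-x_*\|\}.$$
If $d_k=r$, then $d_{k+1}-d_k\le0$. If $d_k<r$, then $d_{k+1}-d_k\le\min\{1,\|s_k\|\}$ and (3.4) applies. In both cases,
$$f_{k+1}+c\,d_{k+1}\le f_k+c\,d_k.$$
The sequences $\{f_k+cd_k\}$ and $\{f_k\}$ are nonincreasing and nonnegative, so $\{d_k\}$ converges. Its limit is zero because $x_*$ is a limit point. ∎

**Theorem 3.** *Let GINMU generate $\{x_k\}$, with $\sum_k(1-\eta_k)=\infty$. Then $F(x_k)\to0$. Suppose also that $x_*$ is a limit point and that, for some $\Gamma>0$, we have $\|s_k\|\le\Gamma(1-\eta_k)f_k$ whenever $k$ is large enough and $x_k$ is close enough to $x_*$. Then $x_k\to x_*$ and $F(x_*)=0$.*

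*Proof.* By (3.3), $f_k$ decreases to a limit $f_\infty\ge0$. Summing (3.3) gives $f_0\ge tf_\infty\sum_{k\le N}(1-\eta_k)$ for every $N$, so $f_\infty=0$. For the second assertion, apply Lemma 1 with $c=t/\Gamma$. ∎

The summation in this proof is Walker's, as reported in [10]. The full-rank assumption in [10, Theorem 8] is not needed.

## 3.3 The Backtracking Method

Backtracking enforces (3.3) by shortening the step.

> **Algorithm BINMU.** Start from $x_0$. Fix $t\in(0,1)$, $\eta_{\max}\in[0,1)$ and $0<\theta_{\min}<\theta_{\max}<1$. For $k=0,1,\dots$:
>
> 1. Choose $(\bar s_k,\bar\eta_k)$ satisfying (3.1), with $\bar\eta_k\le\eta_{\max}$. Put $(s,\eta)=(\bar s_k,\bar\eta_k)$.
> 2. While (3.3) fails, choose $\theta\in[\theta_{\min},\theta_{\max}]$ and replace $(s,\eta)$ by $(\theta s,\,1-\theta(1-\eta))$.
> 3. Put $(s_k,\eta_k)=(s,\eta)$ and $x_{k+1}=x_k+s_k$.

Each trial pair has $s=\lambda\bar s_k$ and $1-\eta=\lambda(1-\bar\eta_k)$ for some $\lambda\in(0,1]$. By (2.1),
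$$\operatorname{pred}(x_k,s)\ge\lambda(1-\bar\eta_k)f_k=(1-\eta)f_k,\tag{3.5}$$
so each trial pair satisfies (3.1).

The loop is finite, as asserted in [10, Theorem 9]. If $f_k>0$, then $\operatorname{ared}(x_k,s)\ge\lambda(1-\bar\eta_k)f_k-o(\lambda)$, which gives (3.3) for small $\lambda$. If $f_k=0$, then (3.1) forces $\bar s_k=0$, which is accepted.

**Theorem 4.** *Let BINMU generate $\{x_k\}$, and let $x_*$ be a limit point at which $F'$ has full rank. Then $x_k\to x_*$ and $F(x_*)=0$. Moreover, $(s_k,\eta_k)=(\bar s_k,\bar\eta_k)$ for all large $k$.*

*Proof.* For $x_k$ near $x_*$, (2.2) gives $\|s\|\le2\mu\lambda f_k$ for every trial pair. Hence
$$(1-\eta)f_k\ge c\|s\|,\qquad c=\frac{1-\eta_{\max}}{2\mu}.\tag{3.6}$$
The accepted pair therefore has $f_k-f_{k+1}\ge tc\|s_k\|$. Lemma 1 gives $x_k\to x_*$, so $s_k\to0$.

Take $r$ from (2.4) with $\omega=(1-t)c$. By (3.5) and (3.6), for large $k$ every trial step of length at most $r$ satisfies (3.3). If backtracking occurs at such a $k$, the last rejected step is longer than $r$, so $\|s_k\|>\theta_{\min}r$. Since $s_k\to0$, backtracking eventually stops. From then on $f_{k+1}\le[1-t(1-\eta_{\max})]f_k$, so $F(x_*)=0$. ∎

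## 3.4 The Trust-Region Method

A *trust-region step* of radius $\delta$ at $x$ is a maximizer of $\operatorname{pred}(x,s)$ over $\|s\|\le\delta$ that is orthogonal to $\operatorname{Null}(F'(x))$. One exists, because we can remove the null-space component of any maximizer. Comparison with $s=0$ shows that its predicted reduction is nonnegative.

> **Algorithm UTR.** Start from $x_0$ and $\bar\delta_0>0$. Fix $0<t\le u<1$ and $0<\theta_{\min}<\theta_{\max}<1$. For $k=0,1,\dots$:
>
> 1. Put $\delta=\bar\delta_k$, and take a trust-region step $s$ of radius $\delta$ at $x_k$.
> 2. While $\operatorname{ared}(x_k,s)<t\operatorname{pred}(x_k,s)$, multiply $\delta$ by some $\theta\in[\theta_{\min},\theta_{\max}]$ and recompute $s$.
> 3. Put $s_k=s$, $\delta_k=\delta$ and $x_{k+1}=x_k+s_k$.
> 4. If $\operatorname{ared}(x_k,s_k)\ge u\operatorname{pred}(x_k,s_k)$, choose $\bar\delta_{k+1}\ge\delta_k$. Otherwise choose $\bar\delta_{k+1}\ge\theta_{\min}\delta_k$.

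**Lemma 2.** *Suppose that $x_*$ is not stationary, or that $F'(x_*)$ has full rank. Then there is a $c>0$ such that*
$$\operatorname{pred}(x,s)\ge c\min\{1,\|s\|\}$$
*for all $x$ near $x_*$ and all trust-region steps $s$ at $x$, of any radius.*

*Proof.* We may assume that $s\ne0$. If $\lambda\in[0,1]$ and $\|\lambda v\|\le\|s\|$, then $\lambda v$ lies in the trust region. By (2.1),
$$\operatorname{pred}(x,s)\ge\lambda\operatorname{pred}(x,v).$$

If $x_*$ is not stationary, (2.1) provides a $v$ with $\|v\|\le1$ and $\operatorname{pred}(x_*,v)>0$. By continuity, $\operatorname{pred}(x,v)\ge c>0$ near $x_*$. Take $\lambda=\min\{1,\|s\|\}$.

If $F'(x_*)$ has full rank, take $v=-F'(x)^+F(x)$ and $\lambda=\|s\|/(2\mu\|F(x)\|)$. By (2.2) with $\eta=1$, the denominator is positive and $\lambda\le1$. Also $\|\lambda v\|\le\|s\|/2$ and $\operatorname{pred}(x,v)=\|F(x)\|$. Thus $\operatorname{pred}(x,s)\ge\|s\|/(2\mu)$. ∎

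**Theorem 5.** *Let UTR generate $\{x_k\}$. All limit points of $\{x_k\}$ are stationary points of $\|F\|$. If $F'$ has full rank at a limit point $x_*$, then $F(x_*)=0$, $x_k\to x_*$, and $s_k=-F'(x_k)^+F(x_k)$ for all large $k$.*

*Proof.* Let $x_*$ be a limit point that is non-stationary or at which $F'$ has full rank. Take $c$ from Lemma 2. The acceptance test gives
$$f_k-f_{k+1}\ge t\operatorname{pred}(x_k,s_k)\ge0,\tag{3.7}$$
so $x_k\to x_*$ by Lemmas 1 and 2.

Take $r\le1$ from (2.4) with $\omega=(1-u)c$. For large $k$, Lemma 2 shows that every trial of radius at most $r$ has $\operatorname{ared}\ge u\operatorname{pred}$. Such a trial is accepted, and the next radius is no smaller. A trial of radius greater than $r$ is followed by one of radius greater than $\theta_{\min}r$. Thus, eventually, each trial radius is at least the minimum of its predecessor and $\theta_{\min}r$. It follows that $\delta_*:=\inf_k\delta_k>0$.

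For $\|v\|\le\delta_*$, optimality of $s_k$ and (3.7) give
$$t\operatorname{pred}(x_k,v)\le f_k-f_{k+1}\to0.$$
Hence $\operatorname{pred}(x_*,v)\le0$ for these $v$, and by (2.1) for all $v$. So $x_*$ is stationary. This rules out non-stationary limit points.

In the full-rank case, the choice $v=-F'(x_*)^+F(x_*)$ now gives $\|F(x_*)\|=\operatorname{pred}(x_*,v)\le0$. The Moore–Penrose steps at $x_k$ therefore tend to zero, and they eventually lie in the trust region. For those $k$, optimality forces $F'(x_k)s_k=-F(x_k)$. Since $s_k\perp\operatorname{Null}(F'(x_k))$, we obtain $s_k=-F'(x_k)^+F(x_k)$. ∎

**Remark.** Lemma 2 is false without the truncation. For $F(\xi_1,\xi_2,\xi_3)=(1+\xi_1,\,1+\xi_2^2/2)$, the origin is not stationary. At $(0,a,0)$ with $a\ne0$, the trust-region step of sufficiently large radius is the Moore–Penrose step. Its length exceeds $1/|a|$, while its predicted reduction stays bounded as $a\to0$. This explains why the untruncated estimate in [10, Lemma 9] is restricted to small radii, and why the proof there must first show that the radii are small.

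# Chapter 4. Summary

We have proved the convergence theorems of [10] with no additional assumptions and without using any cited result. Compared with [10], whose global arguments follow [6], the following steps have been removed.

- **From a limit point to a limit.** One monotone sequence replaces the annulus-crossing argument. It also avoids the path-length and no-escape arguments of the Łojasiewicz approach.
- **Trust regions.** Lemma 1 needs only a truncated estimate, and that estimate holds for every radius. The separate subsequence argument showing that radii are small near a non-stationary limit point is no longer needed. A single argument handles both parts of the theorem.
- **Backtracking.** Convergence is proved first, and $s_k\to0$ then shows that backtracking stops. There is no need to bound the number of backtracks or to prove beforehand that $\sum_k(1-\eta_k)$ diverges.
- **Local convergence.** Here the gain is smaller, since the one-step estimates are the usual ones. The inclusion $B_{k+1}\subset B_k$ replaces three geometric summations, used for confinement to $\Omega$, for the Cauchy property and for the error bound.
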